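# How Many Word Pairs Can One Network Support? A Uniform Law for Graph Contextualization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph contextualization scores citizen $i$ against post $j$ by $x_i^THy_j$, where $x_i$ and $y_j$ represent their text and $H$ weights pairs of words. The $nm$ scores come from only $n+m$ documents. For independent Gaussian text and an arbitrary bounded class of matrices $H$, we determine when these scores obey a uniform law of large numbers. As $\min(n,m)\to\infty$, three statements are equivalent: (i) the law holds for all losses with a Lipschitz derivative; (ii) it holds for the square; (iii) each side's text preserves norms on the class, and the null call-response matrix of every fixed network is small on it. No logarithmic factor is lost. The proof rests on a matrix version of Slepian's comparison.

For matrices with a limited number of word pairs, in total and per word, we find the exact order of the threshold. Below it, we show that iterated, capped thresholding of the call-response matrix attains the minimax rate in polynomial time. This last result assumes a bounded signal, a known link such as the logistic, at least polylogarithmically many comments, and known exposure rates whose average is a fixed fraction of their maximum. The exposure rates may depend arbitrarily on the text.

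## 1 Introduction

Online discussions record both who responds to whom and what is said. Relational topic models (Chang and Blei, 2009) and covariate-assisted spectral clustering (Binkiewicz et al., 2017) combine the two kinds of data. Much of the theory asks how covariates help to recover a few communities (Deshpande et al., 2018).

Zhang et al. (2018) introduced another way to combine them in a study of Facebook threads from the 2012 French election. Let $L$ be the normalized network between citizens and posts, and let $X$ and $Y$ be the two document-term matrices. Their method, `pairGraphText`, thresholds the *call-response matrix* $X^TLY$ to obtain a matrix $H$ of word pairs. It then scores all citizen–post pairs, or *dyads*, by $XHY^T$. The purpose is to find issue-centered structure, although citizens may see only the posts of the candidate they follow. Their theorem concerns clustering with a small weight on the text. It does not address whether the selected word pairs are the right ones.

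That question is difficult because documents are reused. The French data have about four million possible word pairs and only 3239 posts. Even one percent of the pairs is more than ten times the number of posts. The usual reduction of a two-sample average to independent terms (Hoeffding, 1963) keeps only $\min(n,m)$ of the $nm$ dyads, so it cannot handle models of this size.

In this paper, we characterize the classes of matrices on which all $nm$ dyads obey a uniform law, when the text is Gaussian (Theorem 1). The law covers nonlinear losses, which binary networks require. The criterion involves the call-response matrix itself, computed on a network unrelated to the text.

We then evaluate the criterion for sparse models (Theorem 2). With vocabularies of sizes $p\ge n$ and $q\ge m$, the text can distinguish models with on the order of
$$\frac{n}{\log(ep/n)}\times\frac{m}{\log(eq/m)}$$
word pairs, provided that no word has too many partners. Finally, we give a polynomial-time estimator whose error is governed by the number of comments (Theorem 3).

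Section 2 defines the main quantities. Sections 3–5 state the three theorems. Section 6 compares them with earlier work, and Section 7 discusses their limits. The supplement contains all proofs.

## 2 Background and key quantities

### 2.1 The text

There are $n$ citizens, $m$ posts, $p$ citizen-words and $q$ thread-words. By symmetry, assume $m\le n$. Except in Proposition 4, the matrices $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{m\times q}$ are independent and have independent $N(0,1)$ entries. Their rows are $x_i^T$ and $y_j^T$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{op}$ for the spectral norm. Positive constants $c,C$ are absolute unless stated otherwise.

### 2.2 Summaries of a model class

Let $\mathcal H$ be a nonempty compact subset of the Frobenius unit ball of $\mathbb R^{p\times q}$. Let $\mathcal F$ contain all $\varphi:\mathbb R\to\mathbb R$ such that $\varphi'$ is 1-Lipschitz and $|\varphi'(0)|\le1$. Our target is
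$$\zeta=\mathbb E\sup_{H\in\mathcal H}\sup_{\varphi\in\mathcal F}\Big|\frac1{nm}\sum_{i,j}\varphi(x_i^THy_j)-\mathbb E\varphi(x_1^THy_1)\Big|.$$
For the square alone, define
$$\delta=\mathbb E\sup_{H\in\mathcal H}\Big|\frac{\|XHY^T\|^2}{nm}-\|H\|^2\Big|.$$
Its one-sided versions are
$$\delta_C=\mathbb E\sup_{H\in\mathcal H}\Big|\frac{\|XH\|^2}{n}-\|H\|^2\Big|,\qquad \delta_P=\mathbb E\sup_{H\in\mathcal H}\Big|\frac{\|HY^T\|^2}{m}-\|H\|^2\Big|.$$
Define the **call-response width** as
$$w=\max_{L\in\mathbb R^{n\times m},\ \|L\|=1}\ \mathbb E\sup_{H\in\mathcal H}|\langle H,X^TLY\rangle|.$$
The network $L$ is fixed before the text is drawn, so $w$ measures spurious association. By rotation invariance, $L$ may be taken to be diagonal. Finally, put
$$\eta=\delta_C+\delta_P+\frac{w}{\sqrt{nm}}+\frac1{\sqrt m}.$$

## 3 A uniform law for graph contextualization

The argument has four steps.

1. A Gaussian comparison replaces $XZ$, for a matrix $Z$ with $r$ columns, by a product involving only an $n\times r$ Gaussian matrix.
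2. Applying it on both sides bounds an $r\times r$ block of scores in terms of its diagonal, which $w$ controls.
3. Applying it to convex losses removes the randomness of the citizens. Every loss in $\mathcal F$ is a convex function minus a quadratic.
4. What remains depends on post $j$ only through the scalar $\|Hy_j\|^2$, so the ordinary contraction principle applies.

**Theorem 1.** *For every class $\mathcal H$ as in Section 2 and all $p,q$:*

*(a) If $\eta\le1$, then $\zeta\le C\eta^{1/3}$.*

*(b) We have $\delta\le2\zeta$. If $\delta\le1$, then $\eta\le C(\delta^{1/4}+m^{-1/2})$.*

*Consequently, along any sequence of problems with $m\to\infty$,*
$$\zeta\to0\iff\delta\to0\iff \delta_C\to0,\ \ \delta_P\to0\ \text{ and }\ w=o(\sqrt{nm}).$$

**Remark.** The squared width is compared with $nm$, the number of dyads. Three extensions are immediate.

- For $\eta\le1$, smoothing at scale $\eta^{1/6}$ gives the bound $C\eta^{1/6}$ over all 1-Lipschitz losses. Thus the whole distribution of scores converges in Wasserstein distance, uniformly in $H$.
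- Gaussian text with covariances $\Sigma_C,\Sigma_P\preceq I$ is covered by using the class $\Sigma_C^{1/2}\mathcal H\Sigma_P^{1/2}$.
- Part (a) also applies to uni-partite averages over $i\ne j$, since these are averages of bi-partite ones over balanced splits of the nodes.

## 4 Issue-centered structure with many word pairs

Let $\mathcal W$ contain the $p\times q$ matrices with at most $s$ nonzero entries, at most $k_C$ per column and at most $k_P$ per row. Without loss of generality,
$$1\le k_C\le p,\qquad 1\le k_P\le q,\qquad \max(k_C,k_P)\le s\le\min(pk_P,qk_C).$$
For a positive integer $\nu$, let $\mathcal W_\nu$ be the class with all three caps multiplied by $\nu$. Put
$$\ell=\log\frac{epq}s,\qquad \ell_C=\log\frac{epk_P}s,\qquad \ell_P=\log\frac{eqk_C}s.$$
Define the **load** $\Lambda$ as the largest of
$$\Lambda_1=\frac{k_C\log(ep/k_C)}n,\quad \Lambda_2=\frac{k_P\log(eq/k_P)}m,\quad \Lambda_3=\frac{s\ell}{nm},\quad \Lambda_4=\frac{s\ell_C\ell_P}{nm}.$$

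**Theorem 2.** *(a) For each $\nu$ there are $c_\nu,C_\nu>0$ such that, if $\Lambda\le c_\nu$, the unit ball of $\mathcal W_\nu$ satisfies $\eta\le C_\nu\sqrt\Lambda$ and $\zeta\le C_\nu\Lambda^{1/6}$.*

*(b) Suppose $\Lambda\to\infty$ and fix $\epsilon>0$. With probability tending to one, there are $\Theta,\Theta'\in\mathcal W$ of norm at most one with*
$$\|\Theta-\Theta'\|\ge\tfrac12,\qquad \|X(\Theta-\Theta')Y^T\|\le\epsilon\sqrt{nm}.$$

**Remark.** All four terms are necessary, including their logarithms. If $s=k_Ck_P$, then $\Lambda_3\le2\Lambda_1\Lambda_2$ and $\Lambda_4=\Lambda_1\Lambda_2$. This gives the product displayed in the introduction. Without caps on individual words, that is, when $k_C=k_P=s$, bounded load requires $s\log(eq/s)=O(m)$.

## 5 Statistical optimality of capped thresholding

The following model represents candidate-centered structure by exposure rates and issue-centered structure by word pairs.

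**Definition.** Fix $B>0$, $\pi\in(0,1]$ and a continuously differentiable link $f:\mathbb R\to(0,1)$ with $0<f'\le1$. Let $\rho\in(0,1]$. The exposure rates $\rho_{ij}\in[0,\rho]$ are known, may depend on $(X,Y)$, and satisfy $\sum_{ij}\rho_{ij}\ge\pi\rho nm$. Given the text, the $A_{ij}$ are independent Bernoulli or Poisson variables with means
$$\rho_{ij}f(x_i^T\Theta y_j)+\Delta_{ij}\in[0,\rho].$$
Here $\Theta\in\mathcal W$, $\|\Theta\|\le B$, and $\Delta$ is an unknown misspecification.

The **capped threshold** $T_\nu(Z)$ restricts $Z$ to a support that maximizes $\sum Z_{ab}^2$ subject to the caps of $\mathcal W_\nu$. This is a minimum-cost flow problem. Each row has capacity $\nu k_P$, each column has capacity $\nu k_C$, each cell has capacity one and cost $-Z_{ab}^2$, and the total flow is at most $\nu s$.

**Algorithm 1.** Start from $\Theta_0=0$, and repeat steps 1 and 2.

1. Form the residual network $[R_t]_{ij}=A_{ij}-\rho_{ij}f(x_i^T\Theta_ty_j)$.
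2. Set $\Theta_{t+1}=T_\nu\big(\Theta_t+X^TR_tY/(4\rho nm)\big)$.
3. After $t$ rounds, return the projection $\hat\Theta_t$ of $\Theta_t$ onto the ball of radius $B$.

Write $N=\rho nm$ and $\mu=\max_{ia}|X_{ia}|\cdot\max_{jb}|Y_{jb}|$.

**Theorem 3.** *There are $\nu,c,C$, depending only on $B,\pi,f$, such that the following holds when $\Lambda\le c$. With probability at least $1-Ce^{-cm}$ over the text, simultaneously for all admissible exposure rates:*

*(a) For all $\Theta$, $\Delta$ and $t$,*
$$\mathbb E\big[\|\hat\Theta_t-\Theta\|^2\mid X,Y\big]\le B^2e^{-ct}+C\frac{s\ell}{N}\Big(1+\frac{\mu^2\ell}N\Big)+C\frac{\|\Delta\|^2}{\rho^2nm}.$$

*(b) Even with $\Delta=0$, every estimator has conditional risk at least $c\min(1,s\ell/N)$ at some admissible $\Theta$.*

**Remark.** When $\Delta=0$, $N$ is the order of the expected number of comments. Also, $\mu^2=O_P(\log(enp)\log(emq))$. Hence the bounds match after logarithmically many rounds, once $N$ exceeds the polylogarithmic quantity $\mu^2\ell$. There is no minimum degree condition.

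The condition on $\Lambda$ has the right order. If $\Lambda\to\infty$, Theorem 2(b) gives separated parameters whose mean networks differ by $o(\rho\sqrt{nm})$. No estimator can then be uniformly consistent under vanishing relative misspecification.

When every dyad is exposed, the text need not be Gaussian.

**Proposition 4.** *Let the entries of $X$ and $Y$ be independent, with mean zero, variance one and sub-gaussian norm at most $K$. Restrict to exposure rates with $\rho_{ij}\ge\pi\rho$ for all $i,j$. For each $\gamma>0$, Theorem 3 holds with probability at least $1-\gamma$, with constants that also depend on $K$ and $\gamma$.*

## 6 Comparison analysis

### 6.1 Comparison with independent observations

For independent Gaussian observations, norm preservation is governed by the Gaussian width (Gordon, 1988). The distribution of projected data was studied by Diaconis and Freedman (1984), and uniformly over directions by Bickel et al. (2018) and Bartl and Mendelson (2025). Theorem 1 is a dyadic counterpart of both kinds of result. Our Lemma 1 follows the comparison method of Chevet (1978) and Gordon, with matrices in place of vectors.

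The Gaussian width cannot replace $w$. Take $k_C=k_P=1$, $p=q$, $s\asymp\sqrt p$ and $n^2=m^2\asymp s(\log p)^{3/2}$. On the unit ball of $\mathcal W_2$, both one-sided errors vanish, and the Gaussian width is $O(\sqrt{s\ell})=o(\sqrt{nm})$. Yet $\Lambda_4\to\infty$, so the uniform law fails.

### 6.2 Comparison with Kronecker sketches

On unrestricted sparse matrices, a Kronecker product has no better restricted isometry constant than its factors (Duarte and Baraniuk, 2012). The closest earlier work is Dasarathy et al. (2015), from which we take the idea of capping rows and columns. They recover $p\times p$ matrices with $d$ entries per row and column from sparse binary sketches of side $O(\sqrt{dp}\log p)$, with guarantees in $\ell_1$. They note that Gordon's theorem does not apply, and they ask for the right scaling in the rectangular case. Theorem 2 gives that scaling for Gaussian sketches and Frobenius stability.

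Other results treat hierarchical sparsity (Roth et al., 2018), diagonal matrices (Fengler and Jung, 2019, where a squared logarithm also appears), and finite sets (Bamberger et al., 2022). Krahmer et al. (2014) give general chaining upper bounds for quadratic processes. These works concern norms. To our knowledge, none gives a necessary and sufficient condition for arbitrary classes, or a law for general nonlinear losses.

### 6.3 Comparison with network regression

Monti and Boldi (2016) estimate feature interactions from a graph. Baldin and Berthet (2018) study a logistic version in which the matrix has low rank and lies in a small block. The matrices in Theorem 3 may involve every word and have rank larger than the number of nodes.

The parts of Algorithm 1 have precedents. These are iterative and model-based thresholding (Blumensath and Davies, 2009; Baraniuk et al., 2010), relaxed sparsity levels (Jain et al., 2014; Liu and Barber, 2020), and the residual update of Kakade et al. (2011). Our convergence calculation follows Liu and Barber. Theorem 1 supplies the curvature that such calculations assume.

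## 7 Discussion

For Gaussian text, a uniform law for the square over all dyads implies one for every loss in $\mathcal F$. The null call-response matrix and two one-sided conditions decide when it holds. For sparse models, this suggests two changes to plain thresholding: limit the number of partners of each word, and iterate on the residual network.

The results have limits. We do not claim that the exponents $1/3$ and $1/4$ are optimal. Theorem 1 is proved only for Gaussian text. The network model takes the link and exposure rates as known, with errors in them charged to $\Delta$. It also treats the text as given before the edges are drawn. For discussion threads, this would mean building $X$ and $Y$ from material other than the comments counted in $A$.

## Supplementary material

### A. Proof of Theorem 1

Write $|Z|=(Z^TZ)^{1/2}$, and let $Z^+$ denote the pseudoinverse. The matrices $G,G',\Gamma,\Gamma',X'$ are independent standard Gaussian matrices. We use three published tools.

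- **Sudakov–Fernique with drift** (Vitale, 2000). Suppose centered Gaussian processes satisfy $\mathbb E(U_t-U_{t'})^2\le\mathbb E(V_t-V_{t'})^2$. Then $\mathbb E\sup(U_t+c_t)\le\mathbb E\sup(V_t+c_t)$ for any deterministic $c_t$.
- **Araki and Yamagami (1981).** For matrices of equal size, $\big\||M|-|M'|\big\|\le\sqrt2\,\|M-M'\|$.
- **Gaussian concentration** and its standard consequences (Vershynin, 2018). The expected maximum of $J$ centered $L$-Lipschitz functions is at most $L\sqrt{2\log J}$. The first and second moments of a seminorm are comparable. For $\Gamma$ of size $n\times r$ with $r\le n$, we have $\mathbb E\|\Gamma\|_{op}\le2\sqrt n$.

**Lemma 1 (matrix comparison).** *Consider any set of triples $(Q,Z,c)\in\mathbb R^{n\times r}\times\mathbb R^{p\times r}\times\mathbb R$. For $\lambda>0$, put $\alpha=\sqrt{1+\lambda^{-2}}$ and $\beta=\sqrt{1+\lambda^2}$. With $\Gamma$ of size $n\times r$ and $G$ of size $r\times p$,*
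$$\mathbb E\sup\big\{\langle XZ,Q\rangle+c\big\}\le\mathbb E\sup\big\{\alpha\langle\Gamma|Z|,Q\rangle+\beta\|GZ\|\|Q\|+c\big\}.$$

*Proof.* Put $M_1=Q|Z|$ and $M_2=Z|Z|^+|M_1|$. The range of $|M_1|$ lies in that of $|Z|$. Therefore
$$M_2^TM_2=M_1^TM_1,\qquad M_1|M_1|^+M_2^T=QZ^T.$$
Stack the two matrices as $M=\binom{M_1}{\lambda M_2}$. Then $|M|=\beta|M_1|$ and
$$|M^T|=M|M|^+M^T=\beta^{-1}M|M_1|^+M^T.$$
The off-diagonal blocks of this matrix are $(\lambda/\beta)QZ^T$ and its transpose. Apply the Araki–Yamagami inequality to $M^T$ for two triples, and keep only these blocks. This gives
$$\|QZ^T-Q'Z'^T\|^2\le\alpha^2\|M_1-M_1'\|^2+\beta^2\|M_2-M_2'\|^2.$$
Since $\langle XZ,Q\rangle=\langle X,QZ^T\rangle$, Sudakov–Fernique lets us replace this process by $\alpha\langle\Gamma,M_1\rangle+\beta\langle G^T,M_2\rangle$.

Finally, $|M_1|=M_1^TO$ with $\|O\|_{op}\le1$, by the polar decomposition. Thus $M_2=ZQ^TO$, and $\langle G^T,M_2\rangle\le\|GZ\|\|Q\|$. ∎

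For $r\le m$, take $G$ of size $r\times p$ and $G'$ of size $r\times q$. Define
$$\omega_C^2=\mathbb E\sup_H\|GH\|^2,\qquad \omega_P^2=\mathbb E\sup_H\|HG'^T\|^2,\qquad \Omega_r^2=\mathbb E\sup_H\|GHG'^T\|^2.$$

**Lemma 2.** *We have $\Omega_r\le C\{\sqrt r(\omega_C+\omega_P)+w\}$.*

*Proof.* By moment comparison in $G$ and then in $G'$, it suffices to bound the first moment. Let $U,V$ range over $r\times r$ orthogonal matrices. Let $D=\operatorname{diag}(\sigma)$, with $\sigma\ge0$ and $\|\sigma\|=1$. The singular value decomposition gives
$$\|GHG'^T\|=\sup_{U,D,V}\langle G^TUD,HG'^TV\rangle.$$
Condition on $G'$, and apply Lemma 1 to the Gaussian matrix $G^T$, with $Z=UD$ and $\lambda=1$. Since $|Z|=D$, the first moment is at most
$$C\sqrt r\,\omega_P+\sqrt2\,\mathbb E\sup\langle\Gamma D,HG'^TV\rangle.$$
The last inner product equals $\langle G'^TVD,H^T\Gamma\rangle$. Condition on $\Gamma$ and apply Lemma 1 with $Z=VD$. The first moment is then at most
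$$C\sqrt r(\omega_C+\omega_P)+2\,\mathbb E\sup_{\|\sigma\|=1}S(\sigma),\qquad S(\sigma)=\sup_H\Big|\sum_{t\le r}\sigma_t\Gamma_{\cdot t}^TH\Gamma'_{\cdot t}\Big|.$$

For each fixed unit $\sigma$, we have $\mathbb ES(\sigma)\le w$. Since $S$ is a seminorm in $\sigma$, its supremum is at most twice its maximum over a $\frac12$-net of size $5^r$. Given $\Gamma'$, each $S(\sigma)$ is Lipschitz in $\Gamma$ with constant $\sup_H\|H\Gamma'\|$. Its conditional mean is Lipschitz in $\Gamma'$ with constant $\omega_C$. Two uses of the maximal inequality bound the expected maximum over the net by $w+C\sqrt r(\omega_P+\omega_C)$. ∎

Let $\mathcal F_0=\{\varphi\in\mathcal F:\varphi(0)=\varphi'(0)=0\}$.

**Lemma 3.** *Let $Z$ range over a compact subset of $\mathbb R^{p\times r}$, where $r\le n$. Put $R=\sup\|Z\|$ and $\omega^2=\mathbb E\sup\|GZ\|^2$, with $G$ of size $r\times p$. Then*
$$\mathbb E\sup_Z|\langle XZ,X'Z\rangle|\le C(\sqrt nR\omega+\omega^2),\tag{1}$$
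$$\mathbb E\sup_{Z,\ \varphi\in\mathcal F_0}\Big|\sum_{i,j}\big\{\varphi([XZ]_{ij})-\mathbb E\varphi([XZ]_{ij})\big\}\Big|\le C\big\{(nR^2)^{2/3}\omega^{2/3}+\omega^2\big\}.\tag{2}$$

*Proof.* Assume $R>0$ and put $\theta=\omega/(\sqrt nR)$. Note that $\theta^2\ge r/n$.

*The square.* Lemma 1, with $Q$ ranging over the unit ball, gives $\mathbb E\sup\|XZ\|\le C(\sqrt nR+\omega)$. Next, condition on $X'$ and use $Q=\pm X'Z$. The left side of (1) is at most
$$\sqrt2R\,\mathbb E\sup\|\Gamma^TX'Z\|+\sqrt2\,\omega\,\mathbb E\sup\|X'Z\|.$$
Given $\Gamma$, the matrix $\Gamma^TX'$ has the law of $|\Gamma|G$. So the first expectation is at most $2\sqrt n\,\omega$, which proves (1).

By Jensen's inequality and the independence of $X+X'$ and $X-X'$,
$$\mathbb E\sup\big|\|XZ\|^2-n\|Z\|^2\big|\le2\,\mathbb E\sup|\langle XZ,X'Z\rangle|\le CnR^2(\theta+\theta^2).\tag{3}$$

*Convex losses.* Let $\psi$ range over convex functions with $\psi(0)=\psi'(0)=0$ and $\psi'$ 2-Lipschitz. Put $\Psi(M)=\sum_{ij}\psi(M_{ij})$, and let $\Psi^*$ be its convex conjugate. Apply Lemma 1 with $c=-\Psi^*(Q)-\mathbb E\Psi(XZ)$, over all $Z,\psi,Q$ for which this is finite. Writing $\|Q\|$ as a supremum of linear forms, we obtain
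$$\mathbb E\sup_{Z,\psi}\{\Psi(XZ)-\mathbb E\Psi(XZ)\}\le\mathbb E\sup_{Z,\psi}\ \sup_{\|E\|\le\beta\|GZ\|}\{\Psi(\alpha\Gamma|Z|+E)-\mathbb E\Psi(XZ)\}.$$
We have $\Psi(M+M')\le\Psi(M)+2\|M\|\|M'\|+\|M'\|^2$. For $\lambda\ge1$, also $\alpha-1\le\lambda^{-2}$ and $\beta\le2\lambda$. Moreover, $XZ$ and $\Gamma|Z|$ have the same law. Hence the right side is at most
$$\mathbb E\sup_{Z,\psi}\{\Psi(\Gamma|Z|)-\mathbb E\Psi(\Gamma|Z|)\}+CnR^2(\lambda^{-2}+\lambda\theta+\lambda^2\theta^2).\tag{4}$$
With $\lambda=\max(1,\theta^{-1/3})$, the second term is at most $CnR^2(\theta^{2/3}+\theta^2)$.

For $v\in\mathbb R^n$, let $d(v)$ be the quadratic Wasserstein distance between the empirical law of its entries and $N(0,1)$. This function is $n^{-1/2}$-Lipschitz. For standard Gaussian $v$, we have $\mathbb Ed(v)^2=O(n^{-1}\log\log n)$ (Bobkov and Ledoux, 2019), so $\mathbb Ed(v)\le Cn^{-1/3}$.

Put $d_*=\sup_{\|u\|=1}d(\Gamma u)$. Concentration over a net of mesh $h=\sqrt{r/n}$ gives
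$$(\mathbb Ed_*^2)^{1/2}\le C\big\{n^{-1/3}+h\sqrt{\log(3/h)}+h\big\}\le C(r/n)^{1/3}.$$
By optimal coupling, a column $u$ of $|Z|$ contributes at most $n\|u\|^2(2d_*+d_*^2)$ to the deviation in (4). Summing over columns bounds the first term of (4) by $CnR^2(r/n)^{1/3}\le CnR^2\theta^{2/3}$.

Finally, for $\varphi\in\mathcal F_0$, both functions $u^2/2\pm\varphi(u)$ are admissible choices of $\psi$. Combining (3) and (4) proves (2). ∎

**Proof of Theorem 1(a).** The constant part of $\varphi$ cancels. Its linear part contributes at most $w/\sqrt{nm}$, by taking $L$ with equal entries. So assume $\varphi\in\mathcal F_0$.

*Citizens.* First center each summand by its conditional mean given $Y$. Set $r=\lceil\eta m\rceil$, so that $r\le\min(m,2\eta m)$. An average over all posts is the average, over $r$-subsets, of the subset averages. Keeping only $r$ posts therefore cannot decrease the expected supremum.

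Jensen's inequality gives
$$\omega_C^2\le r+n\delta_C\le3\eta n,\qquad \omega_P^2\le r+m\delta_P\le2r.$$
Also $w^2\le\eta^2nm\le\eta nr$. By Lemma 2, $\Omega_r^2\le C\eta nr$.

Apply (2), conditionally on $Y$, to $Z=H[y_1,\dots,y_r]$. By Hölder's inequality, the normalized expected deviation is at most
$$\frac C{nr}\big\{(n\omega_P^2)^{2/3}\Omega_r^{2/3}+\Omega_r^2\big\}\le C\eta^{1/3}.$$

*Posts.* The conditional mean is $h(v_j)$, where $v_j=\|Hy_j\|^2$ and $h(v)=\mathbb E\varphi(\sqrt v\,g)$ for $g\sim N(0,1)$. Gaussian integration by parts gives $|h'|\le\frac12$, and $h(0)=0$.

For any one 1-Lipschitz $h$ vanishing at zero, symmetrization, contraction and desymmetrization give
$$\mathbb E\sup_H\Big|\frac1m\sum_jh(v_j)-\mathbb Eh(v_1)\Big|\le C(\delta_P+m^{-1/2})\le C\eta.\tag{5}$$
To make this uniform in $h$, let $J=\lceil\eta^{-1/3}\rceil$ and interpolate on a grid of mesh $1/J$ in $[0,J]$. This writes $h$ as a combination of $J^2$ fixed 1-Lipschitz ramps, with coefficients in $[-1,1]$. The error is at most $1/J+(v-J)_+$.

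Apply (5) to the ramps and to $(v-J)_+$. Since $\mathbb Ev_1^2\le3$, we have $\mathbb E(v_1-J)_+\le1/J$. The total is at most $C(J^2\eta+1/J)\le C\eta^{1/3}$. ∎

**Proof of Theorem 1(b).** Taking $\varphi(u)=u^2/2$ gives $\delta\le2\zeta$. Averaging over one side gives $\delta_C,\delta_P\le\delta$.

Condition $\|XHY^T\|^2-nm\|H\|^2$ on the first $r$ rows of both matrices. The result is the centered sum over the $r\times r$ block, plus
$$(m-r)\sum_{i\le r}(\|H^Tx_i\|^2-\|H\|^2)+(n-r)\sum_{j\le r}(\|Hy_j\|^2-\|H\|^2).$$
Jensen's inequality now gives $\Omega_r^2\le r^2+3nm\delta$.

Split a diagonal $L$ into $\lceil m/r\rceil$ blocks of size at most $r$. By Cauchy–Schwarz, $w^2\le(2m/r)\Omega_r^2$. Choosing $r=\max(1,\lceil m\sqrt\delta\rceil)$ yields $w^2/(nm)\le8\sqrt\delta+2/n$. ∎

### B. Proof of Theorem 2

**Lemma 4.** *Let $V_1,\dots,V_J\ge0$ satisfy $\mathbb P(V_a>u+vt)\le2e^{-t}$ for all $t\ge0$, where $u,v\ge0$. If $s\le Jk$, then*
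$$\mathbb E\max_{0\le d_a\le k,\ \sum d_a\le s}\ \sum_ad_aV_a^2\le Cs\{u+v\log(eJk/s)\}^2.$$

*Proof.* Put $\tau=u+v\log(eJk/s)$. The sum is at most $s\tau^2+k\sum_a(V_a^2-\tau^2)_+$. Integrating the tail gives $\mathbb E(V_a^2-\tau^2)_+\le C\tau^2s/(Jk)$. ∎

**Proof of part (a).** Each column of $H\in\mathcal W_\nu$ is $\nu k_C$-sparse. The classical restricted isometry bound (Vershynin, 2018), summed over columns, gives $\delta_C\le C_\nu\sqrt{\Lambda_1}$. Likewise $\delta_P\le C_\nu\sqrt{\Lambda_2}$, and $m^{-1}\le\Lambda_2$.

A support of $\mathcal W_\nu$ splits into at most $\nu^3$ supports of $\mathcal W$. To bound $w$, it therefore suffices to show that, for each unit vector $\sigma$,
$$\mathbb E\max_S\sum_{(a,b)\in S}\Big(\sum_t\sigma_tX_{ta}Y_{tb}\Big)^2\le Cs(\ell+\ell_C\ell_P),\tag{6}$$
where $S$ ranges over supports of $\mathcal W$. This claim is symmetric in the two sides, so assume $\ell_C\le\ell_P$. Order $|\sigma_t|$ decreasingly, and split the inner sum at $r=\lceil\ell_C\rceil$.

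The square of the first part is at most $U_aU_b'$, where $U_a=\sum_{t\le r}X_{ta}^2$ and $U_b'=\sum_{t\le r}Y_{tb}^2$. Each exceeds $2r+3z$ with probability at most $e^{-z}$ (Laurent and Massart, 2000). Row $a$ occurs at most $k_P$ times in $S$, and column $b$ at most $k_C$ times. Lemma 4 gives
$$\mathbb E\max_S\sum_SU_a^2\le Cs\ell_C^2,\qquad \mathbb E\max_S\sum_SU_b'^2\le Cs\ell_P^2.$$
By Cauchy–Schwarz, this part contributes at most $Cs\ell_C\ell_P$.

The square of the second part is $V_ag_{ab}^2$, where $V_a=\sum_{t>r}\sigma_t^2X_{ta}^2$ and each $g_{ab}$ is standard normal. Since $\sigma_t^2\le1/r$ for $t>r$, the same inequality gives $\mathbb P(V_a>2+3z/r)\le e^{-z}$. Lemma 4 yields
$$\mathbb E\max_S\sum_SV_a^2\le Cs,\qquad \mathbb E\max_S\sum_Sg_{ab}^4\le Cs\ell^2.$$
This part contributes at most $Cs\ell$, proving (6). Hence $\eta\le C_\nu\sqrt\Lambda$, and Theorem 1 applies. ∎

**Lemma 5.** *The class $\mathcal W$ contains at least $e^{cs\ell}$ unit-norm matrices at mutual distances of at least $1/2$.*

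*Proof.* Put $s'=\lceil s/4\rceil$ and build a support of size $s'$ one cell at a time. Before each step, fewer than $p/4$ rows and $q/4$ columns are full, and fewer than $pq/4$ cells are used. So at least $pq/4$ cells are available. This gives at least $(pq/4s')^{s'}$ supports.

A Hamming ball of radius $s'/2$ contains at most $(2epq/s')^{s'/2}$ supports. Greedy selection of normalized indicators thus gives at least $(pq/(32es'))^{s'/2}$ separated matrices. Alternatively, greedy selection of sign patterns on one support, at Hamming distance above $s'/4$, gives at least $e^{s'/8}$. The larger family suffices. ∎

**Proof of part (b).** By passing to subsequences, we need only treat two cases.

*Case 1: one of $\Lambda_1,\Lambda_2,\Lambda_3$ diverges.* For $\Lambda_3$, take the family of Lemma 5. Its images $XHY^T/\sqrt{nm}$ lie in dimension $d=nm$. For $\Lambda_1$, apply Lemma 5 to matrices supported in the first column. Their images lie in a subspace of dimension $d=n$. The case of $\Lambda_2$ is symmetric.

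In each case the family has size $J$ with $(\log J)/d\to\infty$. Every image has expected squared norm one. So with probability at least $1-t^{-2}$, half of the images lie in the ball of radius $2t$. By a volume comparison, two of them are within $4t/((J/2)^{1/d}-1)$ of each other. Let $t\to\infty$ slowly.

*Case 2: $\Lambda_1,\Lambda_2,\Lambda_3$ are bounded and $\Lambda_4\to\infty$.* If $z=k_Ck_P/s\ge1$, then
$$\Lambda_4\le\Lambda_1\Lambda_2(1+\log z)^2/z\le2\Lambda_1\Lambda_2.$$
Hence eventually $s>k_Ck_P$, which gives $\ell_C\le\log(ep/k_C)$ and $\ell_P\le\log(eq/k_P)$. Also $\Lambda_4\le\Lambda_3\min(\ell_C,\ell_P)$, so $\ell_C,\ell_P\to\infty$.

Let $u$ and $v$ be the unit vectors along $X_{\cdot1}$ and $Y_{\cdot1}$. For $a,b\ge2$, decompose orthogonally
$$X_{\cdot a}=\xi_au+X_a^\perp,\qquad Y_{\cdot b}=\xi_b'v+Y_b^\perp.$$
Put $J=\lfloor s/(k_Ck_P)\rfloor$, so that $1\le Jk_C\le pe^{1-\ell_C}$. The number of $a$ with $\xi_a\ge\sqrt{\ell_C}$ is binomial, with mean at least $cpe^{-\ell_C/2}/\sqrt{\ell_C}$. With probability tending to one, we can therefore select the first $Jk_C$ such words. Similarly, select $Jk_P$ words with $\xi_b'\ge\sqrt{\ell_P}$.

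Arrange these words into $J$ disjoint $k_C\times k_P$ blocks, with union $S$. Define $H_{ab}=1/(|S|\xi_a\xi_b')$ on $S$ and zero elsewhere. Then $H\in\mathcal W$, and
$$XHY^T=\frac1{|S|}\sum_{(a,b)\in S}(u+X_a^\perp/\xi_a)(v+Y_b^\perp/\xi_b')^T.$$
Given $u,v,\xi,\xi'$, the orthogonal parts are independent and centered. Hence the conditional mean of $\|XHY^T-uv^T\|^2$ is at most
$$\frac n{Jk_C\ell_C}+\frac m{Jk_P\ell_P}+\frac{nm}{|S|\ell_C\ell_P}\le\frac{2(\Lambda_2+\Lambda_1+1)}{\Lambda_4}\to0.$$
Thus $e_1e_1^T$ and $\|X_{\cdot1}\|\|Y_{\cdot1}\|H$ have score matrices at distance $o_P(\sqrt{nm})$. Their supports are disjoint. Dividing both by the larger of their norms completes the proof. ∎

### C. Proofs of Theorem 3 and Proposition 4

The next lemma uses the nonlinear part of Theorem 1. It shows that every fixed fraction of the dyads carries information about every sparse direction.

**Lemma 6.** *There is $c_1>0$, depending only on $\pi$, with the following property. If $\Lambda\le c(\pi,\nu)$, then with probability at least $1-Ce^{-c(\pi)m}$,*
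$$\|XHY^T\|\le2\sqrt{nm}\,\|H\|,\qquad \|[XHY^T]_{\mathcal G}\|\ge c_1\sqrt{nm}\,\|H\|\tag{7}$$
*for all $H\in\mathcal W_{2\nu}$ and all sets $\mathcal G$ of at least $\pi nm/4$ dyads.*

*Proof.* Take $\|H\|=1$. The score $x_1^THy_1$ has the law of $\|Hy_1\|g$, with $g$ an independent standard normal. Since $\mathbb Ee^{-z\|Hy_1\|^2}\le(1+2z)^{-1/2}$, we have $\mathbb P(\|Hy_1\|^2\le t)\le\sqrt{et}$. Hence $\mathbb P(|x_1^THy_1|\le t)\le3\sqrt t$.

Choose a smooth function between the indicators of $[-t,t]$ and $[-2t,2t]$, with second derivative bounded by $C/t^2$. Apply Theorem 2(a) to a multiple of it and to the square. Take $t=t(\pi)$ small, and then $\Lambda$ small. With probability at least $3/4$, every $H$ satisfies $\|XHY^T\|^2\le2nm$ and has at most $\pi nm/8$ scores in $[-t,t]$. On this event, (7) holds with constants $\sqrt2$ and $2c_1$, where $4c_1^2=\pi t^2/8$.

To improve the probability, let $\mathcal K$ be the event that $\sup_H\|XH\|\le2\sqrt n$ and $\sup_H\|HY^T\|\le2\sqrt m$. By Gaussian concentration, $\mathbb P(\mathcal K^c)\le2e^{-cm}$. Its intersection with the preceding event has probability at least $1/2$.

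By Gaussian isoperimetry, with probability at least $1-Ce^{-c(\pi)m}$, the pair $(X,Y)$ lies in $\mathcal K$ and within distance $c_1\sqrt m/4$ of a point $(X_0,Y_0)$ of that intersection. Then
$$\|XHY^T-X_0HY_0^T\|\le2\sqrt m\,\|X-X_0\|+2\sqrt n\,\|Y-Y_0\|\le c_1\sqrt{nm}.$$
This proves (7). ∎

From now on, fix text satisfying (7).

**Proof of Theorem 3(a).** Let $F'=f$ and define the convex loss
$$\mathcal L(H)=\frac1{4N}\sum_{ij}\big\{\rho_{ij}F(x_i^THy_j)-A_{ij}x_i^THy_j\big\}.$$
The update is $\Theta_{t+1}=T_\nu(\Theta_t-\nabla\mathcal L(\Theta_t))$.

*Curvature.* By (7), the second derivative of $\mathcal L$ in any direction $H\in\mathcal W_{2\nu}$ is at most $\|H\|^2$.

Let $\Theta'\in\mathcal W_\nu$ satisfy $\|\Theta'-\Theta\|\le B+1$. At least $\pi nm/2$ dyads have $\rho_{ij}\ge\pi\rho/2$. By (7), at most $8(2B+1)^2nm/\tau^2$ dyads have a score outside $[-\tau,\tau]$ under $\Theta$ or $\Theta'$. Choose $\tau=\tau(B,\pi)$ to make this at most $\pi nm/4$, and apply (7) to the remaining exposed dyads. We obtain
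$$\mathcal L(\Theta)\ge\mathcal L(\Theta')+\langle\nabla\mathcal L(\Theta'),\Theta-\Theta'\rangle+\tfrac\kappa2\|\Theta-\Theta'\|^2,\tag{8}$$
where $\kappa=(\pi c_1^2/8)\min_{|u|\le\tau}f'(u)$. This constant does not depend on $\nu$. Set $\nu=\lceil48/\kappa^2\rceil$.

*Thresholding.* Let $S$ be the support selected by $T_\nu(Z)$, let $S_*$ be the support of $\Theta$, and put $S_0=S\setminus S_*$. In a row with $d$ cells of $S_0$, mark the $(d-(\nu-1)k_P)_+\le d/\nu$ cells with smallest $|Z_{ab}|$. Do the same for each column and for the total cap.

The marked cells carry at most a fraction $3/\nu$ of $\|Z_{S_0}\|^2$. The unmarked cells together with $S_*$ satisfy the caps of $\mathcal W_\nu$. Optimality of $S$ thus gives $\|Z_{S_*\setminus S}\|^2\le(3/\nu)\|Z_{S_0}\|^2$. Consequently,
$$\langle T_\nu Z-Z,T_\nu Z-\Theta\rangle=\langle Z_{S_*\setminus S},\Theta\rangle\le\tfrac\kappa4\|Z_{S_0}\|\|\Theta_{S_*\setminus S}\|\le\tfrac\kappa8\|T_\nu Z-\Theta\|^2.\tag{9}$$

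*Iteration.* Put $d_t=\|\Theta_t-\Theta\|$. Let $\varepsilon$ be the supremum of $\langle\nabla\mathcal L(\Theta),H\rangle$ over unit $H\in\mathcal W_{2\nu}$. Suppose $d_t\le B+1$. Convexity, the upper curvature bound, (8) and (9) give
$$\begin{aligned}-\varepsilon d_{t+1}&\le\mathcal L(\Theta_{t+1})-\mathcal L(\Theta)\\&\le\langle\nabla\mathcal L(\Theta_t),\Theta_{t+1}-\Theta\rangle+\tfrac12\|\Theta_{t+1}-\Theta_t\|^2-\tfrac\kappa2d_t^2\\&\le\tfrac12(1-\kappa)d_t^2-\tfrac12(1-\tfrac\kappa4)d_{t+1}^2.\end{aligned}$$
Using $\varepsilon d\le\kappa d^2/8+2\varepsilon^2/\kappa$, we get $d_{t+1}^2\le(1-\kappa/2)d_t^2+8\varepsilon^2/\kappa$.

If $\varepsilon\le\kappa/4$, induction keeps $d_t\le B+1$ and gives
$$d_t^2\le(1-\kappa/2)^tB^2+16\varepsilon^2/\kappa^2.$$
The final projection cannot increase this error. If $\varepsilon>\kappa/4$, it ensures $\|\hat\Theta_t-\Theta\|^2\le4B^2\le64B^2\varepsilon^2/\kappa^2$.

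*Noise.* We have $\nabla\mathcal L(\Theta)=-X^T(E+\Delta)Y/(4N)$, where $E=A-\mathbb E[A\mid X,Y]$. By (7), $\Delta$ contributes at most $\|\Delta\|/(2\rho\sqrt{nm})$ to $\varepsilon$.

Each entry of $X^TEY$ has variance at most $\rho\|X_{\cdot a}\|^2\|Y_{\cdot b}\|^2\le4N$. By Bernstein's inequality, its absolute value exceeds $C(\sqrt{Nz}+\mu z)$ with probability at most $2e^{-z}$. Use $\sqrt z\le\sqrt\ell+z/\sqrt\ell$ and Lemma 4 with $J=pq$ and $k=1$. The $2\nu s$ largest squared entries have expected sum at most $C\nu s(N\ell+\mu^2\ell^2)$. Dividing by $N^2$ bounds the remaining part of $\mathbb E\varepsilon^2$. ∎

**Proof of Theorem 3(b).** Let $P_\Theta$ be the law of $A$ given the text, with $\Delta=0$. Bound each edge's Kullback–Leibler divergence by its squared change in mean divided by its variance under $P_0$. By (7),
$$\mathrm{KL}(P_\Theta\|P_0)\le C\rho\|X\Theta Y^T\|^2\le CN\|\Theta\|^2.$$
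Take the $J$ matrices of Lemma 5, scale them to have squared norm $\theta^2=c\min(B^2,s\ell/N)$, and add the zero matrix. For small $c$, every divergence is at most $\frac12\log(J+1)$.

By Birgé's form of Fano's lemma (Massart, 2007, Corollary 2.18), every test among these $J+1$ hypotheses has error probability at least $1/(2e+1)$ under one of them. The hypotheses are $\theta/2$-separated, so every estimator has risk at least $c\theta^2$ at one of them. ∎

**Proof of Proposition 4.** We use Talagrand's comparison theorem (Vershynin, 2018, Section 8.6). For any seminorm, its second moment at a $K$-sub-gaussian vector is at most $CK^2$ times its second moment at a standard Gaussian vector. Let $\eta$ and $\zeta$ be the Gaussian quantities for the unit ball of $\mathcal W_{2\nu}$.

For the square, repeat the citizen step of Theorem 1(a), with the same $r$. The diagonal of $X^TX-nI$ contributes at most $R^2\max_a|\|X_{\cdot a}\|^2-n|$, whose conditional mean is at most $CnR^2\sqrt\Lambda$. For the off-diagonal part, decouple the independent columns of $X$ (Vershynin, 2018, Section 6.1) and compare both copies with Gaussians. This part is then bounded by a constant times (1).

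Both $R$ and $\omega$ are seminorms of $Y$, so their Gaussian bounds transfer. The post step is the sub-gaussian restricted isometry bound. Altogether, $\delta\le C_{K,\nu}\Lambda^{1/4}$.

Next, let $\|M\|_{(h)}$ be the largest Euclidean norm of at most $hnm$ entries of $M$. Use $u^2\le2\tau^2+2(|u|-\tau)_+^2$ with $\tau=h^{-1/4}$. Gaussian scores have fourth moment at most 9, and $(|u|-\tau)_+^2/2$ lies in $\mathcal F$. Comparing both sides of the text with Gaussians gives
$$\mathbb E\sup_H\|XHY^T\|_{(h)}^2\le CK^4(\sqrt h+\zeta)\,nm.$$
Choose $h=h(K,\gamma)$ small, and then $\Lambda$ small. By Markov's inequality, with probability at least $1-\gamma$, (7) holds with $c_1=1/2$ for all $\mathcal G$ that omit at most $hnm$ dyads.

Since all dyads are exposed, the curvature argument discards only those with large scores. A sufficiently large $\tau$ makes their number at most $hnm$. As $h$ does not depend on $\nu$, the rest of the proof of Theorem 3 is unchanged. ∎
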